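\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\rss}{\mathrm{rss}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\Z}{\bs{Z}}
\newcommand{\eps}{\bs{\varepsilon}}

\begin{document}
\title{Exact Probabilities for Gaussian Covariates by Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note we give a short proof of the main theorem of Davies and D\"umbgen (2022): if Gaussian covariates are added to a linear regression, the ratio of the new to the old sum of squared residuals has an exact Beta distribution, whatever the data. A reflection shows that the moments of the ratio do not depend on the dependent variable. Differentiating twice with respect to that variable gives the recursion for the Beta moments. Any number of Gaussian covariates is handled at once. The proof needs no change of basis, no Haar measure, no auxiliary random response, no chi-squared or Gamma distribution and no products of Beta variables. The equality of the Gaussian and the F P-value follows directly.
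\end{abstract}

\section{Introduction}\label{sec:intro}

Even a covariate consisting of pure noise improves a least squares fit. \citet{DD22} base a method of covariate selection on this fact: a covariate is accepted only if Gaussian noise is unlikely to do as well. The method works because the improvement due to noise has a known distribution.

To be specific, let $\rss_0$ be the sum of squared residuals when a fixed $\y\in\R^n$ is regressed on $k_0$ fixed covariates, and let $\RSS$ be the sum after $k-k_0$ independent $N_n(\bs{0},\bs{I})$ covariates have been added. Their main theorem states that
\begin{equation}\label{equ:main}
\RSS/\rss_0\sim\Be\bigl((n-k)/2,(k-k_0)/2\bigr).
\end{equation}
They emphasize two features of the result, that the distribution is free of the data and that it is known exactly.

We show that the first feature yields the second by the chain rule. If the distribution is free of $\y$, with moments $m_r$, then
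\[
\bs{E}\,\RSS(\y)^r=m_r\,\rss_0(\y)^r
\]
is an identity between polynomials in $\y$. The Laplace operator lowers the exponent by one and brings down the residual degrees of freedom on each side. This gives
\[
(n-k+2r)\,m_r=(n-k_0+2r)\,m_{r+1},
\]
which is the moment recursion of the distribution in (\ref{equ:main}).

The earlier proofs known to us all reduce (\ref{equ:main}) to the distribution of a ratio of chi-squared variables. They do so either by induction on the number of Gaussian covariates \citep{DD22} or by moving the randomness from the covariates to $\y$ \citep{DD24,ZDZS26}. No such reduction is made here. The use of the Laplace operator is borrowed from the theory of spherical designs and tight frames, see \citet{VEN01} and especially \citet{BE13}.

Section~\ref{sec:exact} states the two theorems to be proved and compares the argument with earlier ones. Section~\ref{sec:select} recovers the P-values used for selecting covariates. The complete proofs are in the appendix. The asymptotic results of \citet{DD22} on step-wise selection under a linear model are a separate matter and are not considered.

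\section{Exact probabilities}\label{sec:exact}

\subsection{Gaussian covariates}

Let $\cS_0\subset\cS$ be sets of covariates in $\R^n$ of sizes $0\le k_0<k<n$. Write $\rss_0$ and $\rss$ for the sums of squared residuals of $\y$ on $\cS_0$ and on $\cS$. Let $\Z_{k_0+1},\ldots,\Z_k$ be independent $N_n(\bs{0},\bs{I})$ vectors, and write $\RSS$ for the sum of squared residuals of $\y$ on $\cS_0\cup\{\Z_{k_0+1},\ldots,\Z_k\}$.

Two conventions are implicit in \citet{DD22}. The first is $\rss_0>0$, without which the ratio is undefined. The second is that $\cS_0$ is linearly independent; otherwise its redundant members are to be discarded before $k_0$ and $k$ are counted. Nothing else is assumed about the data. The following are their Theorems 1 and 2.

\begin{Theorem}\label{the:RSS}
The ratio $\RSS/\rss_0$ has the distribution $\Be\bigl((n-k)/2,(k-k_0)/2\bigr)$.
\end{Theorem}

The Gaussian P-value of $\cS\setminus\cS_0$ is $P_G=\bs{P}(\RSS\le\rss)$, and $P_F$ is the P-value of the usual F-test. We write $\Be_{a,b}$ and $\mathrm{F}_{\nu_1,\nu_2}$ for distribution functions.

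\begin{Theorem}\label{the:PF}
With the F statistic read as $\infty$ if $\rss=0$,
\[
P_G=\Be_{(n-k)/2,(k-k_0)/2}(\rss/\rss_0)
=1-\mathrm{F}_{k-k_0,n-k}\Bigl(\frac{(\rss_0-\rss)/(k-k_0)}{\rss/(n-k)}\Bigr)=P_F .
\]
\end{Theorem}

The proof of Theorem~\ref{the:RSS} uses normality only to show that the enlarged design has rank $k$ almost surely and that the distribution of the ratio is free of $\y$. Any random covariates with these two properties therefore lead to the same Beta distribution.

\subsection{Comparison with earlier proofs}

\citet{DD22} first treat one Gaussian covariate, using an orthonormal basis adapted to $\cS_0$ and $\y$ and the relation between Gamma and Beta variables. By induction they write the general ratio as a product of independent Beta variables. A further lemma evaluates the product.

The shortest earlier argument we know exchanges the roles of the fixed vector and the random subspace. In geometric terms Theorem~\ref{the:RSS} concerns the angle between a line and a random subspace, and in that form it is classical, see \citet{FM90}. For regression the exchange is carried out with Haar measure by \citet{DD24} and with conditional distributions by \citet[Theorem 1.3 and Corollary A.1]{ZDZS26}. See also \citet[Proposition 1]{XFFXS26} for a version of the result. Reduced to essentials, the exchange argument has five steps:
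\begin{enumerate}
\item[(i)] show by symmetry that the distribution of the ratio is free of $\y$;
\item[(ii)] replace $\y$ by an independent Gaussian vector and condition on the covariates;
\item[(iii)] pass to an adapted orthonormal basis to get two independent chi-squared variables;
\item[(iv)] identify these as Gamma variables;
\item[(v)] obtain the Beta density by a bivariate change of variables.
\end{enumerate}
Steps (iii)--(v) are often quoted from the theory of the F-test, but they are where the distribution is actually found.

Our proof keeps (i) and has none of (ii)--(v). In their place it computes two derivatives, (\ref{equ:lap}) and (\ref{equ:beta}) below, and uses the fact that a distribution on $[0,1]$ is determined by its moments. It quotes no sampling distribution, and $\y$ is non-random throughout, as it is in the theorem.

The closest precedent for the calculation is \citet[Theorem 4.2 and Remark 5.2]{BE13}. They use formula (\ref{equ:lap}) to lower the exponent in an identity $\sum_j\omega_j\|P_j\x\|^{2p}=A\|\x\|^{2p}$ for finitely many orthogonal projections $P_j$, and so evaluate $A$, which they also express as an integral over the Grassmannian. Their subject is tight fusion frames, and they take the Beta density as known. What is added here is the observation that the same device, applied to the two sums of squared residuals, proves Theorem~\ref{the:RSS} from first principles.

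\section{Selecting covariates}\label{sec:select}

For selection, a covariate $\x_i\notin\cS_0$ competes with the best of $N$ independent Gaussian covariates, each added to $\cS_0$ on its own. Let $\rss$ and $\RSS_1,\ldots,\RSS_N$ be the corresponding sums of squared residuals. Since the data are fixed, the $\RSS_j$ are independent, and Theorem~\ref{the:RSS} gives
\[
\bs{P}\Bigl(\min_{j\le N}\RSS_j\le\rss\Bigr)=1-(1-p)^N=\Be_{1,N}(p),
\qquad p=\Be_{(n-k_0-1)/2,1/2}(\rss/\rss_0).
\]
With $q$ covariates in all, put $N=q-k_0$. Taking $\cS_0$ to be a candidate subset with $\x_i$ removed gives the all subsets P-value (4) of \citet{DD22}. Taking it to be the set selected so far gives their step-wise P-value (5).

\section{Appendix: Proofs for Section~\ref{sec:exact}}\label{sec:append}

Put $a=(n-k)/2$ and $b=(k-k_0)/2$. Let $Q_0$ and $Q$ be the orthogonal projections onto the orthogonal complements of $\cS_0$ and of $\cS_0\cup\{\Z_{k_0+1},\ldots,\Z_k\}$. Then
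\[
\rss_0(\y)=\|Q_0\y\|^2,\qquad \RSS(\y)=\|Q\y\|^2,\qquad QQ_0=Q .
\]
We have $\tr Q_0=n-k_0$. Also $\tr Q=n-k$ almost surely, because each $\Z_i$ has probability zero of lying in the proper subspace spanned by $\cS_0$ and the preceding $\Z_j$.

\begin{proof}[\bf Proof of Theorem~\ref{the:RSS}]
\emph{Reflection.} The ratio equals $\|Q\bs{u}\|^2\in[0,1]$, where $\bs{u}=Q_0\y/\|Q_0\y\|$ is a unit vector orthogonal to $\cS_0$. If $\bs{v}\ne\bs{u}$ is another such vector, the reflection $H$ in the hyperplane $(\bs{u}-\bs{v})^\perp$ fixes $\cS_0$ and maps $\bs{u}$ to $\bs{v}$. So the distance of $\bs{u}$ from the span of $\cS_0$ and the $\Z_i$ equals the distance of $\bs{v}$ from the span of $\cS_0$ and the $H\Z_i$. As the $H\Z_i$ are again independent $N_n(\bs{0},\bs{I})$, the distribution of the ratio is free of $\y$. Its moments $m_r$ therefore satisfy
\begin{equation}\label{equ:poly}
\bs{E}\|Q\y\|^{2r}=m_r\|Q_0\y\|^{2r},\qquad \y\in\R^n,\quad r=0,1,2,\ldots,
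\end{equation}
the case $Q_0\y=\bs{0}$ being trivial since then $Q\y=\bs{0}$.

\emph{Differentiation.} Let $\Delta=\sum_{j=1}^n\partial^2/\partial y_j^2$. For any orthogonal projection $P$ the function $s(\y)=\|P\y\|^2$ has gradient $2P\y$, so that $\|\nabla s\|^2=4s$ and $\Delta s=2\tr P$. The chain rule $\Delta f(s)=f'(s)\Delta s+f''(s)\|\nabla s\|^2$ gives
\begin{equation}\label{equ:lap}
\Delta\|P\y\|^{2r+2}=2(r+1)(\tr P+2r)\|P\y\|^{2r}.
\end{equation}
Apply $\Delta$ to (\ref{equ:poly}) with $r+1$ in place of $r$. It commutes with $\bs{E}$, because $\|Q\y\|^{2r+2}$ is a polynomial in $\y$ of fixed degree with bounded random coefficients. By (\ref{equ:lap}),
\[
(n-k+2r)\,\bs{E}\|Q\y\|^{2r}=(n-k_0+2r)\,m_{r+1}\|Q_0\y\|^{2r}.
\]
At $\y=\bs{u}$ this reads
\begin{equation}\label{equ:rec}
(a+r)\,m_r=(a+b+r)\,m_{r+1}.
\end{equation}

\emph{Identification.} The moments of $\Be(a,b)$ also satisfy (\ref{equ:rec}), since
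\begin{equation}\label{equ:beta}
\frac{d}{dt}\bigl(t^{a+r}(1-t)^b\bigr)=\bigl((a+r)t^r-(a+b+r)t^{r+1}\bigr)\,t^{a-1}(1-t)^{b-1}
\end{equation}
integrates to zero over $(0,1)$. Both moment sequences start with $1$, so they coincide. By the Weierstrass approximation theorem, two distributions on $[0,1]$ with the same moments are equal.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{the:PF}]
The first equality follows from Theorem~\ref{the:RSS} and the last is the definition of $P_F$. The F statistic is $h(\rss/\rss_0)$, where $h(t)=a(1-t)/(bt)$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$. The $\mathrm{F}_{2b,2a}$ distribution is proportional to $x^{b-1}(a+bx)^{-a-b}\,dx$. For $x=h(t)$ we have $a+bx=a/t$ and $|dx|=(a/b)t^{-2}\,dt$, so this becomes a constant multiple of $t^{a-1}(1-t)^{b-1}\,dt$. Hence
\begin{equation}\label{equ:FB}
1-\mathrm{F}_{2b,2a}(h(t))=\Be_{a,b}(t)
\end{equation}
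for $0<t<1$, and by continuity for $t=0$ and $t=1$. Now put $t=\rss/\rss_0$.
\end{proof}

\paragraph{Remark.}
If the F distribution is defined by chi-squared variables, its density need not be quoted, because (\ref{equ:FB}) is then itself a consequence of Theorem~\ref{the:RSS}. Let $\eps\sim N_n(\bs{0},\bs{I})$ be independent of the $\Z_i$ and put $T=\|Q\eps\|^2/\|Q_0\eps\|^2$. Given $\eps$, Theorem~\ref{the:RSS} shows that $T\sim\Be(a,b)$. Given the $\Z_i$, the matrices $Q_0-Q$ and $Q$ project onto orthogonal subspaces of dimensions $2b$ and $2a$, so
\[
h(T)=\frac{\|(Q_0-Q)\eps\|^2/(2b)}{\|Q\eps\|^2/(2a)}
\]
has the $\mathrm{F}_{2b,2a}$ distribution by definition. Both statements then hold unconditionally, which gives (\ref{equ:FB}). This is the exchange argument run backwards: the classical relation on which the earlier proofs rest appears here as a corollary.

\end{document}
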